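# A Short Proof of the Regret Bound for Adversarially Robust Multitask Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret bound of Fallah, Toso and Anderson for clustered multitask adaptive LQR with adversarial systems. We give a short proof based on one algebraic identity and one concentration inequality, with no stationarity, mixing or sample splitting. The bound is false as printed, and two amendments are needed. The first epoch must not be too long, and cluster assignment must either have a closed-loop margin or compare parameters instead of residuals. We show that dropping either amendment allows linear regret. With both, we recover the printed inequality with instance-dependent constants. For per-epoch data, we also remove the factor $\log T$ from its leading term.

## 1 Introduction

A learner that controls one unknown linear system for $T$ steps incurs regret of order $\sqrt{dT}$, where $d=d_u^2d_x$ (Simchowitz and Foster, 2020). Similar systems can do better by sharing their estimates, provided they can find one another and withstand corrupted messages. Fallah, Toso and Anderson (2025), henceforth FTA, propose an algorithm for this task. Their main theorem states that a cluster with $m$ honest systems gains a factor $\sqrt m$, up to terms for adversaries, clustering errors and heterogeneity.

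This paper shows that a single random quantity drives the analysis. It is the deviation from its mean of the Gram matrix of the process noise, state and exploration noise over one epoch. When this deviation is small, deterministic arguments show that all assignments are correct and all new gains are stabilizing. Its moments then bound the regret.

**Theorem 1 (Informal).** *Suppose that the clusters can be told apart, the heterogeneity $\epsilon$ is small, and exploration is suitably scaled. Let $\lambda$ be the resilience coefficient and $\tau_1$ the length of the first epoch. Up to logarithms, and to dimension factors in the last three terms,*

$$
\texttt{Regret}\lesssim\underbrace{\sqrt{dT/m}}_{\text{collaboration}}+\underbrace{\lambda\sqrt{d_xdT}}_{\text{adversaries}}+\underbrace{\tau_1}_{\text{first epoch}}+\underbrace{\texttt{error}\times T}_{\text{clustering}}+\underbrace{(1+\lambda)^2\epsilon^2T}_{\text{heterogeneity}},
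$$

*where the clustering error decays exponentially in the exploration energy of the first epoch.*

Theorem 2 is the precise statement, and Corollary 1 puts it in the form printed by FTA.

### 1.1 Contributions

- **A short proof.** One argument covers the homogeneous, heterogeneous and adversarial settings. It imports only the Hanson–Wright inequality and textbook facts.
- **A corrected statement.** Two scalar systems, with no adversary, refute the printed theorem (Proposition 1). We prove the bound for FTA's assignment rule under a margin condition. After a one-line change of that rule, no margin condition is needed.
- **A sharper leading term.** Theorem 2 has no $\log T$ in its leading term and makes the dependence on dimension explicit.

### 1.2 Related Work

FTA combine clustered identification (Ghosh et al., 2020; Toso et al., 2023), resilient aggregation (Farhadkhani et al., 2022), and the regret analysis of Cassel et al. (2020) and Lee et al. (2024). We know of no other proof of their bound. Our comments refer to the arXiv version of November 2025. Table 1 compares the two arguments.

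Our ingredients have precedents. The regret identity is classical (Åström, 1970) and is used for lower bounds by Cassel et al. (2020) and Ziemann and Sandberg (2022). Jedra and Proutiere (2020) apply Hanson–Wright and a net to the Gram matrix of a trajectory. Zhang et al. (2013) analyze averaged estimators through a linear term and a quadratic remainder. Simchowitz and Foster (2020) separate the well and poorly excited directions.

Lipschitz bounds for the optimal gain appear in Mania et al. (2019) and Simchowitz and Foster (2020). We reprove what we need by the classical device of subtracting Riccati equations. Clustering of local estimates appears in Ghosh et al. (2019). Our counterexample uses the loss of identifiability in closed loop described by Polderman (1986).

**Table 1.** Ingredients of the two arguments.

| Step | FTA | This work |
|---|---|---|
| Regret decomposition | Three imported bounds | One identity |
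| Riccati perturbation | Imported | Proved directly |
| Least squares | Sample splitting, matrix Hoeffding, mixing, blocking, matrix Bernstein | One Hanson–Wright bound |
| Clustering | A further tail bound | Deterministic, given the same bound |
| Settings | Three, in turn | One |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $P\succ0$, $\|\cdot\|_P$ denotes $(x^\top Px)^{1/2}$ and the induced operator norm.

Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on the quantities $p$, $\max_\ell\|\Theta_\star^{(\ell)}\|$, $\|R\|$, $\sigma_w$, $K_b$, $C_\alpha$ and $\Delta_{\min}$ defined below.

## 2 Problem Setup

There are $M$ systems. Each honest system $\ell$ starts at $x_0=0$ and obeys

$$
x_{t+1}=\Theta_\star^{(\ell)}z_t+w_t,\qquad \Theta_\star^{(\ell)}=[A_\star^{(\ell)}\ B_\star^{(\ell)}],\qquad z_t=(x_t,u_t)\in\mathbb R^{d'},\tag{1}
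$$

where $d'=d_x+d_u$. All noise coordinates are independent, centered and $\sigma_w^2$-sub-Gaussian, with unit variance. In particular $\sigma_w\ge1$. We omit $\ell$ when it is clear.

**Clusters.** Cluster $j$ has $M_j$ members: a set $\mathcal H_j$ of $m_j$ honest systems and $f_j<m_j$ adversaries. The nominal cluster models $\Theta_j$ are at spectral distance at least $\Delta_{\min}$ from one another.

**Dataset.** Epoch $k$ consists of the $n_k$ times $\tau_{k-1}\le t<\tau_k$. Here $\tau_0=0$, $\tau_k=2^{k-1}\tau_1$ and $T=\tau_{k_{\rm fin}}$. The matrices $X$ and $Z$ have columns $x_{t+1}$ and $z_t$ from the current epoch, as in FTA's proofs. Their definition of the dataset keeps all past data instead. Corollary 1 covers both conventions.

**Assumption 1 (Heterogeneity).** The honest models in each cluster $j$ are within Frobenius distance $\epsilon$ of one another and of $\Theta_j$.

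### 2.1 Certainty-Equivalent Linear Quadratic Control

The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succeq I$. This normalization and the unit noise variance hold in Lee et al. (2024), whose lemmas and thresholds FTA use. Rescaling achieves both for any $Q,R\succ0$ and any positive variance.

For stabilizable $\Theta=[A\ B]$ with Riccati solution $P$, put $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$. We write $P_\star$ and $K_\star$ for the true model. The regret is

$$
\mathcal R_T=\sum_{t<T}(c_t-\operatorname{tr}P_\star).
$$

A stabilizing gain $K$ with closed loop $L=A+BK$ has a cost matrix $P_K=Q+K^\top RK+L^\top P_KL$. Each honest system is given a stabilizing gain $K_0$. Let

$$
p=\max_\ell\|P^{(\ell)}_{K_0}\|,\qquad \Psi=\max_\ell\max\{1,\|B_\star^{(\ell)}\|\},\qquad \gamma=1-\frac1{3p}.
$$

### 2.2 Multitask Adaptive Control with Adversarial Systems

As in FTA, adversaries remain in their own clusters. Their updates may depend arbitrarily on the past. In every cluster $j$, the aggregation rule $F$ is $(f_j,\lambda)$-resilient:

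$$
\Big\|F(G_1,\dots,G_{M_j})-\frac1{m_j}\sum_{\ell\in\mathcal H_j}G_\ell\Big\|\le\lambda\max_{\ell,\ell'\in\mathcal H_j}\|G_\ell-G_{\ell'}\|.\tag{2}
$$

**Algorithm 1 (Control).** Each system starts with $K=K_0$. In epoch $k$:

1. At each time, if $\|x_t\|^2\ge x_b^2\log T$, or $\|K\|\ge K_b$, or $K$ is undefined, it aborts and uses $K_0$ from then on. Otherwise it plays $u_t=Kx_t+\sigma_kg_t$ with fresh $g_t\sim\mathcal N(0,I)$.
2. The systems run Algorithm 2. Each sets $K=K(\widehat\Theta_j)$ for the index $j$ it chose last.

**Algorithm 2 (Identification).** Let $G_\ell(\Theta)=(X-\Theta Z)Z^\top(ZZ^\top)^{-1}$, computed from the data of system $\ell$, and let $\eta\in(0,1)$. Repeat $N$ times:

1. Each honest system chooses $j$ to minimize $\|X-\widehat\Theta_jZ\|$ (FTA's *residual rule*) or $\|G_\ell(\widehat\Theta_j)\|$ (the *parameter rule*). It sends $G_\ell(\widehat\Theta_j)$.
2. The server adds $\eta F(\text{updates sent for }j)$ to $\widehat\Theta_j$. A model that nobody chose is unchanged.

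Fix an honest system $i\in\mathcal H_j$, and put $m=m_j$. For a parameter $a>0$, set

$$
\kappa=\frac1m+\lambda^2d_x,\qquad \sigma_k^2=a\sqrt{\frac{\kappa}{\tau_k}},\qquad s_k=\sigma_k^2\tau_k=a\sqrt{\kappa\tau_k},\qquad \theta=\frac{s_1}{d'(1+\lambda)^2}.\tag{3}
$$

FTA take $a=\sqrt d/(d_xd')$.

**Assumption 2 (Initial models).** Each initial cluster model is within spectral distance $r_0=C_\alpha\Delta_{\min}$ of every honest model in its cluster, where $0<C_\alpha<1/2$.

**Assumption 3 (Parameters).** We have $T\ge\max\{M,3\}$ and

$$
x_b\ge400p^2\Psi\sigma_w\sqrt{d'},\quad K_b\ge\sqrt p,\quad \tau_1\ge\max\{d'\log T,\,a^2\kappa\},\quad (1-\eta)^N\le\frac1{r_0\tau_1^2}.
$$

These follow FTA. The conditions $M\le T$ and $\tau_1\ge a^2\kappa$, the latter meaning $\sigma_k\le1$, are implicit in their bound on the state. The next assumption is new. Define

$$
\Delta_{\rm cl}=\min\Big\|(\Theta_\star^{(\ell)}-\Theta_\star^{(\ell')})\begin{bmatrix}I\\K\end{bmatrix}\Big\|,
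$$

where the minimum is over honest $\ell,\ell'$ in different clusters and $K\in\{K_0^{(\ell)},K_\star^{(\ell)}\}$.

**Assumption 4 (Assignment).** Either the parameter rule is used, or the residual rule is used and $r_0\le c_0\Delta_{\rm cl}$. Here $c_0>0$ is a small constant depending only on $p$, $\max_\ell\|\Theta_\star^{(\ell)}\|$ and $\sigma_w$.

## 3 Error Bounds for Multitask System Identification

We begin with one system in one epoch, of length $n=n_k$ and with $\sigma=\sigma_k$. Call its start *regular* if its gain $K$ and starting state $x$ satisfy

$$
\|K\|<\sqrt p,\qquad \|(A_\star+B_\star K)^t\|\le\sqrt p\,\gamma^t\ \ (t\ge0),\qquad \|x\|\le\bar x:=18p^{3/2}\Psi\sigma_w\sqrt{d'\log T}.
$$

Condition on the past, and run the epoch with the abort test switched off. Put $y_t=(x_t,g_t)$, so that $z_t=Dy_t$, and define

$$
D=\begin{bmatrix}I&0\\K&\sigma I\end{bmatrix},\qquad
\widehat\Sigma=\frac1n\sum_t\begin{bmatrix}w_t\\y_t\end{bmatrix}\begin{bmatrix}w_t\\y_t\end{bmatrix}^\top=\begin{bmatrix}*&U\\U^\top&V\end{bmatrix},\qquad
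\zeta=\|\widehat\Sigma-\mathbb E\widehat\Sigma\|.
$$

Then $\mathbb E\widehat\Sigma=\operatorname{diag}(I,\Gamma)$, where $\Gamma=\mathbb EV$. Substituting (1) into the update gives

$$
G_\ell(\Theta)=\Theta_\star^{(\ell)}+E_\ell-\Theta,\qquad E_\ell=UV^{-1}D^{-1}.
$$

Thus $E_\ell$ is the local least-squares error.

**Lemma 1 (One epoch).** *From a regular start:*

*(a) $\frac12I\preceq\Gamma\preceq CI$, and $\mathbb P(\zeta>u)\le e^{Cd'-cnu^2}$ for $0<u\le1$.*

*(b) The matrix $E^{\rm lin}=U\Gamma^{-1}D^{-1}$ has mean zero, and $\mathbb E\|E^{\rm lin}\|_F^2\lesssim d_x(d_x+d_u/\sigma^2)/n$.*

*(c) If $\zeta\le\frac14$, then $V\succeq\frac14I$, $\|E\|\lesssim\zeta/\sigma$ and $\|E-E^{\rm lin}\|\lesssim\zeta^2/\sigma$.*

**Success event.** Fix a small $b>0$. Let $\mathcal S_k$ be the event that, for every honest system and every epoch $h\le k$,

- $\zeta\le b\sigma_h/(1+\lambda)$, and
- all coordinates of $w_t$ and $g_t$ are at most $4\sigma_w\sqrt{\log T}$ in absolute value.

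Write $\mathcal S=\mathcal S_{k_{\rm fin}}$, and let $\mathcal S_0$ be the sure event.

**Lemma 2 (Success).** *Under Assumptions 1–4, there are constants $b\in(0,\frac14]$ and $\theta_0\ge1$ with the following property. Suppose $(1+\lambda)\epsilon\le b$ and $\theta\ge\theta_0$. Then on $\mathcal S_k$, no honest system aborts or is misassigned in the first $k$ epochs, and each has a regular start in epoch $k+1$. Moreover,*

$$
\mathbb P(\mathcal S^c)\lesssim Me^{-c\theta}+T^{-5}.
$$

**Lemma 3 (Estimation error).** *In the setting of Lemma 2, let $e_k=\|\widehat\Theta_j-\Theta_\star^{(i)}\|_F$ after epoch $k$. Then*

$$
\mathbb E[e_k^2\mathbf 1_{\mathcal S_k}]\lesssim\beta_k^2+\frac{d_x}{4^k},\qquad
\beta_k^2=\frac{d_xd_u\kappa\log(2m)}{s_k}+\frac{d'^2}{\tau_k}+(1+\lambda^2d_x)\epsilon^2.\tag{4}
$$

**Discussion.** In the coordinates $(x_t,g_t)$, the regression is well conditioned however weak the exploration is. The local errors can be biased, but only through the quadratic remainder in Lemma 1(c). Their linear parts are centered and conditionally independent, which gives the factor $1/m$. The proofs are in Appendix C.

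## 4 Regret Analysis

FTA's main result is the theorem "Adversarial systems" in their Section 4. In our notation, it asserts that

$$
\mathbb E\mathcal R_T^{(i)}\le\Omega_1\sqrt{d\kappa T}+\Omega_2\log^2T+\Omega_3Te^{-C_{\rm mis,2}\sqrt{\kappa\tau_1}}+\Omega_4(1+\lambda)^2\epsilon^2T.\tag{5}
$$

Here $\Omega_1\ge142C_{\rm stat}\|P_\star\|^8\sigma_w^2\log(M_jT/\delta)$ for a given $\delta\in(0,1)$, and $\Omega_2>0$ is explicit. Also, $\Omega_3=142C_{\rm mis,1}\|P_\star\|^8$ and $\Omega_4=142C_{\rm het}\|P_\star\|^8$. The four constants $C_{\rm stat},C_{\rm mis,1},C_{\rm mis,2},C_{\rm het}$ are not given numerically. Their two other regret bounds are the cases $\lambda=0$ and $\lambda=\epsilon=0$.

**Theorem 2 (Regret).** *Under Assumptions 1–4, if $(1+\lambda)\epsilon\le b$, then*

$$
\mathbb E\mathcal R_T^{(i)}\lesssim d_u\Big(a+\frac{d_x}a\Big)\log(2m)\sqrt{\kappa T}+x_b^2\tau_1+x_b^2\sqrt M\,e^{-c\theta}\,T\log T+(1+\lambda^2d_x)\epsilon^2T.\tag{6}
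$$

**Corollary 1 (The printed form).** *Let Assumptions 1–4 hold, with any fixed $a$ and with $\tau_1=O(T^{1/8})$. Suppose that the noise is Gaussian or that $(1+\lambda)\epsilon\le b$. Then (5) holds for both per-epoch and cumulative data, even with $\Omega_2=0$, for some*

$$
C_{\rm stat},\ C_{\rm het},\ 1/C_{\rm mis,2}=O(1),\qquad C_{\rm mis,1}=O(M^{3/2}).
$$

*These implied constants may also depend on $d'$, $a$, $x_b$ and upper bounds for $\lambda$ and $\tau_1/T^{1/8}$.*

**Discussion.** FTA take the regressors to be Gaussian, and for Gaussian noise Corollary 1 puts no restriction on $\epsilon$. Its two added hypotheses are Assumption 4 and the upper bound on $\tau_1$. The latter is milder than the condition $\tau_1=O(\log^2T)$ that their proof uses to absorb the first epoch.

We do not claim universal constants. In particular, FTA give $C_{\rm mis,1}$ no dependence on $M$. Our factor $M^{3/2}$ can be removed, by halving $C_{\rm mis,2}$, once $\kappa\tau_1\ge C\log^2M$.

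With $a=\sqrt{d_x}$, the leading term of (6) is $2\log(2m)\sqrt{d\kappa T}$, and no dimension factor is hidden. With FTA's choice of $a$, it is larger by a factor of order $d_xd'/d_u$, which $C_{\rm stat}$ absorbs. Substituting their schedule into their own estimation bound gives the still larger factor $(d_xd')^2/d$.

### 4.1 Proof Idea

Completing the square bounds the expected regret by a multiple of $\mathbb E\sum_t\|u_t-K_\star x_t\|^2$. On the success event, a step in epoch $k+1$ contributes about $e_k^2+d_u\sigma_{k+1}^2$. Lemma 3 makes the total a geometric sum. Off that event, the abort test keeps each contribution logarithmic in $T$.

## 5 A Counterexample to the Printed Statement

Take two honest scalar systems, each forming its own cluster. Use standard Gaussian noise, $Q=R=1$, and the mean as $F$, so that $\lambda=\epsilon=0$. Set the true models, initial gain and initial estimates to

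$$
\Theta_\star^{(1)}=[1\ \ \tfrac12],\quad \Theta_\star^{(2)}=[\tfrac32\ \ 1],\quad K_0=-1,\quad \widehat\Theta_1=\Theta_\star^{(1)},\quad \widehat\Theta_2=\Theta_\star^{(2)}+[r_0\ \ 0].
$$

**Proposition 1.** *Fix $C_\alpha\in(0,\frac12)$, $a$, $x_b$ and $K_b$, and let Assumption 3 hold. For all large $T$, this instance has $\mathbb E\mathcal R_T^{(1)}\ge T/200$ in each of the following cases:*

*(a) $\tau_1=T$;*

*(b) the residual rule is used, with any permitted $\tau_1$ and either dataset.*

FTA's hypotheses allow both cases, yet the right side of (5) is $o(T)$ for constants independent of $T$. In case (b), the systems have the same closed loop under $K=-1$, and this gain is optimal for their average. They join one cluster and never separate. FTA's misclassification estimate misses this because it bounds a difference of two quadratic forms by using the smallest covariance eigenvalue for both.

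## 6 Future Work

We have not determined the best dependence of the clustering term on $M$. We also leave open whether Corollary 1 holds for large heterogeneity with non-Gaussian noise. In that case, (12) below gives only $O(T\log T)$.

# Appendix

## A Appendix Roadmap

Appendices B–D contain the whole proof of Theorem 2. Appendix E derives Corollary 1, and Appendix F proves Proposition 1.

## B Auxiliary Results

**Concentration.** Let $\xi$ have independent, centered, $\sigma_w^2$-sub-Gaussian coordinates. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for every square matrix $Y$ and $u>0$,

$$
\mathbb P\big(|\xi^\top Y\xi-\mathbb E\xi^\top Y\xi|>u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|Y\|_F^2},\frac u{\|Y\|}\Big\}\Big),
$$

where $c$ depends only on $\sigma_w$. We also use a set of at most $9^q$ unit vectors $v\in\mathbb R^q$ such that $\|Y\|\le2\max_v|v^\top Yv|$ for all symmetric $Y$ (Vershynin, 2018, Chapter 4).

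**LQR.** For a stabilizable model, $K=K(\Theta)$ is stabilizing, and $P=P_K\preceq P_{K'}$ for every stabilizing $K'$ (Bertsekas, 1995). In particular, $I\preceq P_\star\preceq P_{K_0}\preceq pI$.

Put $H=R+B_\star^\top P_\star B_\star$. Completing the square in the Riccati equation gives

$$
c_t+\|A_\star x_t+B_\star u_t\|_{P_\star}^2-\|x_t\|_{P_\star}^2=\|u_t-K_\star x_t\|_H^2.
$$

Taking expectations and summing, we obtain

$$
\mathbb E\mathcal R_T=\mathbb E\sum_{t<T}\|u_t-K_\star x_t\|_H^2-\mathbb E\|x_T\|_{P_\star}^2.\tag{7}
$$

Since $Q,R\succeq I$, the equation defining $P_K$ also gives

$$
\|K\|^2\le\|P_K\|-1,\qquad \|L\|_{P_K}\le\sqrt{1-1/\|P_K\|}\le1-\frac1{2\|P_K\|}.\tag{8}
$$

**Lemma 4 (Certainty-equivalent gains).** *There is a constant $r_1>0$ such that, if $\|\Theta-\Theta_\star\|\le r_1$, then $K=K(\Theta)$ exists and*

$$
\|K-K_\star\|_\circ\lesssim\|\Theta-\Theta_\star\|_\circ,\qquad \|K\|<\sqrt p,\qquad \|A_\star+B_\star K\|_{P_\star}\le\gamma,
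$$

*where $\|\cdot\|_\circ$ is either the spectral or the Frobenius norm.*

*Proof.* Write $\Theta=[A\ B]=\Theta_\star+\Delta$ and $L_\star=A_\star+B_\star K_\star$. By (8), $\|A+BK_\star\|_{P_\star}\le\gamma$ if $r_1$ is small. So $\Theta$ is stabilizable, and comparison with the gain $K_\star$ gives $P\preceq P_\star/(1-\gamma^2)$. Applying (8) to $\Theta$ and $L=A+BK$ now bounds $\|K\|$ and $\sup_t\|L^t\|$ by constants.

Because $RK+B^\top PL=0$, we have $P=Q+K'^\top RK+(A+BK')^\top PL$ for every $K'$. Take $K'=K_\star$, and subtract the transpose of the same identity with the two models exchanged:

$$
P-P_\star=L_\star^\top(P-P_\star)L+\Big(\Delta\begin{bmatrix}I\\K_\star\end{bmatrix}\Big)^\top PL+L_\star^\top P_\star\Delta\begin{bmatrix}I\\K\end{bmatrix}.
$$

Since $\sum_t\|L_\star^t\|\|L^t\|\lesssim1$, iterating gives $\|P-P_\star\|_\circ\lesssim\|\Delta\|_\circ$. The first claim follows from the formula for $K(\Theta)$, in which the inverse has norm at most one. The other two follow from (8) for $K_\star$, after decreasing $r_1$. ∎

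## C Multitask System Identification

### C.1 Proof of Lemma 1

(a) Fix a unit vector $v$, and stack all $w_t,g_t$ of the epoch into $\xi$. The $n$ numbers $v^\top(w_t,y_t)$ form a vector $J\xi+h$. Here $J$ is a convolution with a geometrically decaying kernel, so $\|J\|\lesssim1$. As $J$ has $n$ rows, both $\|J\|_F^2$ and $\|J^\top J\|_F^2$ are $O(n)$. The response $h$ to the starting state satisfies $\|h\|^2\lesssim\bar x^2\lesssim n$. These bounds give $\Gamma\preceq CI$. Next,

$$
n\,v^\top(\widehat\Sigma-\mathbb E\widehat\Sigma)v=\big(\|J\xi\|^2-\mathbb E\|J\xi\|^2\big)+2h^\top J\xi.
$$

Each term on the right exceeds $nu/4$ in absolute value with probability at most $2e^{-cnu^2}$. For the first term this is Hanson–Wright. The second is sub-Gaussian with variance proxy $O(n)$. A union bound over the net gives the tail of $\zeta$.

Finally, $g_t$ is independent of $x_t$, and $\mathbb Ex_tx_t^\top\succeq I$ after the first step. Since $n\ge2$, we get $\Gamma\succeq\frac12I$.

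(b) We have

$$
D^{-1}=\begin{bmatrix}I&0\\-K/\sigma&I/\sigma\end{bmatrix},\qquad \|D^{-1}\|\lesssim\frac1\sigma,\qquad \|D^{-1}\|_F^2\lesssim d_x+\frac{d_u}{\sigma^2}.
$$

The terms $w_ty_t^\top$ of $nU$ are martingale differences. Hence $E^{\rm lin}$ is centered, and

$$
\mathbb E\|E^{\rm lin}\|_F^2=\frac{d_x}n\operatorname{tr}(D^{-\top}\Gamma^{-1}D^{-1})\le\frac{2d_x}n\|D^{-1}\|_F^2.
$$

(c) Both $\|U\|$ and $\|V-\Gamma\|$ are at most $\zeta$. Now use $E=UV^{-1}D^{-1}$ and $E-E^{\rm lin}=UV^{-1}(\Gamma-V)\Gamma^{-1}D^{-1}$. ∎

### C.2 Proof of Lemma 2

Let $r=\min\{r_0,r_1\}$. We prove two more claims by induction over epochs and iterations. Every cluster model stays within spectral distance $r_0$ of all its honest members, and it is within $r$ of them at the end of each epoch. Assume the conclusions through epoch $k-1$, and work on $\mathcal S_k$.

**States.** By (8) and Lemma 4, every gain used so far has norm less than $\sqrt p\le K_b$. The closed loop contracts by $\gamma$, in $\|\cdot\|_{P_{K_0}}$ during the first epoch and in the smaller norm $\|\cdot\|_{P_\star}$ afterwards. Put $v_q=w_q+\sigma_hB_\star g_q$ for a time $q$ in epoch $h$. Up to and including the time of any abort, for $t\le\tau_k$,

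$$
\|x_t\|\le\sqrt p\sum_{q<t}\gamma^{t-1-q}\|v_q\|.\tag{9}
$$

On $\mathcal S_k$ we have $\|v_q\|\le6\Psi\sigma_w\sqrt{d'\log T}$. Thus $\|x_t\|\le\bar x<x_b\sqrt{\log T}$, and no abort occurs.

**Assignments.** Lemma 1(c) gives $\|E_\ell\|\le Cb/(1+\lambda)$. Under the parameter rule, the correct model therefore scores at most $r_0+Cb$. Any other model scores at least $\Delta_{\min}-r_0-Cb$. Since $2r_0<\Delta_{\min}$, the choice is correct for small $b$.

For the residual rule, let $\Theta$ be a cluster model and $\Delta=\Theta_\star^{(\ell)}-\Theta$. The residual at time $t$ is $w_t+\Delta Dy_t$, so

$$
\tfrac1n\|X-\Theta Z\|^2=1+\|\Delta D\Gamma^{1/2}\|^2+O(\zeta).\tag{10}
$$

The norm on the right is at most $Cr_0$ for the correct model. For any other model it is at least $(\Delta_{\rm cl}-Cr_0)/\sqrt2$, because $K$ equals $K_0$ or is within $Cr_0$ of $K_\star$. These constants $C$ depend only on the quantities allowed for $c_0$. For small $c_0$, the two norms are respectively at most $\Delta_{\rm cl}/4$ and at least $\Delta_{\rm cl}/2$. Since $\zeta\le b$, the choice is again correct for small $b$.

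**Updates.** With correct assignments, (2) shows that one iteration in any cluster $j$ is

$$
\widehat\Theta_j\leftarrow(1-\eta)\widehat\Theta_j+\eta\Big[\frac1{m_j}\sum_{\ell\in\mathcal H_j}(\Theta_\star^{(\ell)}+E_\ell)+\Xi\Big],\qquad \|\Xi\|\le\lambda\Big(\epsilon+2\max_{\ell\in\mathcal H_j}\|E_\ell\|\Big).\tag{11}
$$

For small $b$, the bracket is within $Cb\le r/2$ of every honest member. By convexity, the model stays within $r_0$ of them. After $N$ iterations, its distance is at most

$$
(1-\eta)^Nr_0+r/2\le\tau_1^{-2}+r/2.
$$

Since $\tau_1\ge s_1\ge\theta_0$, a large $\theta_0$ ensures $\tau_1^{-2}\le r/2$, and hence also $(1-\eta)^N\le\frac12$. By Lemma 4 and (9), the next start is regular. This closes the induction.

**Probability.** There are at most $Md'T\le T^3$ noise coordinates, and each violates its bound with probability at most $2T^{-8}$. Applying Lemma 1(a) to epoch $k$ on $\mathcal S_{k-1}$ gives

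$$
\mathbb P(\mathcal S^c)\le2T^{-5}+M\sum_{k\ge1}\exp\big(Cd'-cd'\theta\,2^{(k-1)/2}\big).
$$

For large $\theta_0$, this is the stated bound. ∎

### C.3 Proof of Lemma 3

Let $\bar E=\frac1m\sum_{\ell\in\mathcal H_j}E_\ell$. Unrolling (11) gives, on $\mathcal S_k$,

$$
e_k\le\tfrac12e_{k-1}+\epsilon+\|\bar E\|_F+\lambda\sqrt{d_x}\Big(\epsilon+2\max_{\ell\in\mathcal H_j}\|E_\ell\|\Big).
$$

Condition on a history in $\mathcal S_{k-1}$. With the abort test switched off, the honest trajectories in epoch $k$ are independent. Integrating the tail in Lemma 1(a), with a union bound for the maximum, gives

$$
\mathbb E\min(\zeta_\ell,1)^4\lesssim\frac{d'^2}{n_k^2},\qquad \mathbb E\max_{\ell\in\mathcal H_j}\min(\zeta_\ell,1)^2\lesssim\frac{d'+\log m}{n_k}.
$$

Split each $E_\ell$ into $E_\ell^{\rm lin}$ and a remainder. For the average of the linear parts, drop the indicator of $\mathcal S_k$ and add variances. Lemma 1(b,c) and $n_k\ge\tau_k/2$ yield

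$$
\mathbb E\big[\|\bar E\|_F^2\mathbf 1_{\mathcal S_k}\big]\lesssim\frac{d_xd_u}{ms_k}+\frac{d_x^2}{m\tau_k}+\frac{d_xd'^2}{s_k\tau_k},\qquad
\mathbb E\Big[\max_{\ell\in\mathcal H_j}\|E_\ell\|^2\mathbf 1_{\mathcal S_k}\Big]\lesssim\frac{d'+\log m}{s_k}.
$$

Now use $s_k\ge d'$ and $d'\le2d_xd_u$. Minkowski's inequality gives

$$
\|e_k\mathbf 1_{\mathcal S_k}\|_{L^2}\le\tfrac12\|e_{k-1}\mathbf 1_{\mathcal S_{k-1}}\|_{L^2}+C\beta_k.
$$

Since $e_0\le\sqrt{d_x}\,r_0$ and $\beta_{k-1}\le\sqrt2\,\beta_k$, a geometric sum proves (4). ∎

## D Regret Analysis: Proof of Theorem 2

**A bound that always holds.** Let $\omega$ be the largest absolute coordinate of the $w_t,g_t$ of system $i$. Then $\mathbb E\omega^4\lesssim\log^2T$. Before an abort, the state and gain are below their thresholds. The state at the abort is one step from such a state, and afterwards $K_0$ contracts. So every $\|x_t\|$ and $\|u_t\|$ is $O(x_b\sqrt{\log T}+\sqrt{d'}\,\omega)$. Since $d'\le x_b^2$,

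$$
\Big\|\max_t\big(\|x_t\|^2+\|u_t\|^2\big)\Big\|_{L^2}\lesssim x_b^2\log T.\tag{12}
$$

If $\theta<\theta_0$, then (7) and (12) bound the regret by the third term of (6). Assume from now on that $\theta\ge\theta_0$.

**Failure.** By Cauchy–Schwarz, (12) and Lemma 2, the event $\mathcal S^c$ contributes to the sum in (7) at most

$$
Cx_b^2T\log T\sqrt{\mathbb P(\mathcal S^c)}\lesssim x_b^2\sqrt M\,e^{-c\theta}\,T\log T+x_b^2.
$$

**Success.** In epoch $k$, on $\mathcal S$, we have $u_t-K_\star x_t=[K-K_\star\ \ \sigma_kI]\,y_t$. Replace $\mathbf 1_{\mathcal S}$ by $\mathbf 1_{\mathcal S_{k-1}}$, condition on the past, and use $\Gamma\preceq CI$. The epoch contributes at most

$$
Cn_k\Big(\mathbb E\big[\|K-K_\star\|_F^2\mathbf 1_{\mathcal S_{k-1}}\big]+d_u\sigma_k^2\Big).
$$

Here $\|K-K_\star\|_F^2$ is $O(d_x)$ for $k=1$, and is $O(e_{k-1}^2)$ afterwards by Lemma 4. By Lemma 3, the total is at most a constant times

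$$
d_x\tau_1+\sum_k(d_us_k+\tau_k\beta_k^2)\lesssim d_x\tau_1+d_u\Big(a+\frac{d_x}a\Big)\log(2m)\sqrt{\kappa T}+d'^2\log T+(1+\lambda^2d_x)\epsilon^2T.
$$

Both $d_x\tau_1$ and $d'^2\log T$ are at most $x_b^2\tau_1$. This proves (6). ∎

## E The Printed Form: Proof of Corollary 1

Constants now have the dependence allowed in Corollary 1.

### E.1 Per-epoch Data and Small Heterogeneity

The first and last terms of (6) fit the corresponding terms of (5). Since $\log T\le\tau_1\le M\kappa\tau_1$, the third term is $O(M^{3/2}Te^{-c\sqrt{\kappa\tau_1}})$. This term alone covers the case $\theta<\theta_0$. Otherwise $\kappa\tau_1\gtrsim1$, and

$$
\tau_1^3\log T\lesssim\sqrt{T/\tau_1}\lesssim\sqrt{\kappa T}.\tag{13}
$$

So the second term of (6) is absorbed by the first term of (5).

### E.2 Cumulative Data

Only the least-squares bounds change. Keep the events $\mathcal S_k$, assume $\theta\ge\theta_0$, and index the matrices of Section 3 by their epoch $h$.

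Let $\Lambda=\sum_hn_hD_hV_hD_h^\top$, summed over a subset of $\{1,\dots,k\}$ containing $k$. On $\mathcal S_k$ we have $\Lambda\succeq cs_kI$ and $\sum_hn_hD_hD_h^\top\preceq4\Lambda$. Hence, for any matrices $Y_h$,

$$
\Big\|\sum_hn_hY_hD_h^\top\Lambda^{-1/2}\Big\|^2\le4\sum_hn_h\|Y_h\|^2.\tag{14}
$$

**Local errors.** Put $\alpha_\ell^2=\sum_{h\le k}n_h\zeta_{\ell,h}^2$. Taking $Y_h=U_h$ in (14) bounds the cumulative least-squares error by

$$
\|E_\ell\|\lesssim\alpha_\ell/\sqrt{s_k}\lesssim b/(1+\lambda).
$$

In (10), $D\Gamma D^\top$ becomes an average over epochs with weight at least $\frac12$ on the last. The proof of Lemma 2 therefore applies.

Applying Lemma 1(a) epoch by epoch gives $\mathbb E[e^{c\alpha_\ell^2}\mathbf 1_{\mathcal S_k}]\le C^k$. It follows that

$$
\mathbb E\Big[\max_{\ell\in\mathcal H_j}\alpha_\ell^2\mathbf 1_{\mathcal S_k}\Big]\lesssim k+\log m,\qquad \|\alpha_\ell\mathbf 1_{\mathcal S_k}\|_{L^4}\lesssim\sqrt k.
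$$

**Their average.** For $k\ge2$, form $\Lambda_\ell$ and $\Phi_\ell=\sum_hn_hU_{\ell,h}D_h^\top$ from epochs $2,\dots,k$. In these epochs, $D_h$ is common to the cluster. The first epoch adds $O(\tau_1)$ to the normal equations, so

$$
E_\ell=\Phi_\ell\Lambda_\ell^{-1}+O(\tau_1/s_k).
$$

The $q$th powers of the closed loops of $\ell$ and $i$ differ by $O(q\gamma^q\epsilon)$. Summing the series for their state covariances gives

$$
\|V_{\ell,h}-V_{i,h}\|\lesssim\epsilon+\mu_\ell+\mu_i,\qquad \mu_\ell=\sum_{h\le k}\Big(\zeta_{\ell,h}+\frac{\|x^{(\ell)}_{\tau_{h-1}}\|^2}{n_h}\Big).
$$

The same bound then holds for $\|\Lambda_\ell^{-1/2}(\Lambda_i-\Lambda_\ell)\Lambda_i^{-1/2}\|$. Use $\Lambda_\ell^{-1}-\Lambda_i^{-1}=\Lambda_\ell^{-1}(\Lambda_i-\Lambda_\ell)\Lambda_i^{-1}$ to replace each $\Lambda_\ell^{-1}$ by $\Lambda_i^{-1}$. With $\bar U_h=\frac1m\sum_{\ell\in\mathcal H_j}U_{\ell,h}$, inequality (14) yields

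$$
\|\bar E\|\lesssim\Big(\frac1{s_k}\sum_{h=2}^kn_h\|\bar U_h\|^2\Big)^{1/2}+\frac1m\sum_{\ell\in\mathcal H_j}\frac{\alpha_\ell(\mu_\ell+\mu_i)}{\sqrt{s_k}}+\epsilon+\frac{\tau_1}{s_k}.
$$

This also holds for $k=1$, since $\tau_1/s_1\ge1$.

Conditional independence gives $\mathbb E[n_h\|\bar U_h\|^2\mathbf 1_{\mathcal S_{h-1}}]\lesssim1/m$. By Lemma 1(a) and (9), $\|\mu_\ell\mathbf 1_{\mathcal S_k}\|_{L^4}\lesssim\tau_1^{-1/2}\lesssim\sqrt\kappa$. The recursion in Appendix C.3 therefore proves (4) with

$$
\beta_k^2=\frac{\kappa\log(mT)}{s_k}+\epsilon^2+\frac{\tau_1^2}{s_k^2}.
$$

In Appendix D, the first two terms give the first and last terms of (5). The third adds $O(\tau_1^2\kappa^{-1}\log T)=O(\tau_1^3\log T)$, which (13) absorbs.

### E.3 Large Heterogeneity

Suppose that $(1+\lambda)\epsilon>b$ and the noise is Gaussian. It suffices to show that the expected total cost is $O(T)$. Let $h=\lceil8d_xx_b^2\rceil$, and condition on the start of an epoch that passes the abort test. Its closed loop satisfies $\|L\|\lesssim1$.

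If $\|L^q\|\le\frac12$ for some $1\le q<h$, then $\|L^t\|\lesssim2^{-t/h}$. The expected cost of the epoch before any abort is then $O(n_k+\log T)$.

Otherwise, the $h$-step transition is Gaussian with covariance of trace at least $h/4$. Some coordinate thus has variance at least $2x_b^2$. Whatever its mean, it exceeds $x_b\sqrt{\log T}$ in absolute value with probability at least

$$
\mathbb P\Big(\mathcal N(0,1)\ge\sqrt{\tfrac12\log T}\Big)\gtrsim T^{-1/2}.
$$

The epoch then has $O(\sqrt T)$ expected steps before an abort, each of conditional expected cost $O(\log T)$.

There are $O(\log T)$ epochs, and the expected cost after an abort is $O(T)$ because $K_0$ contracts. The total is $O(T)$, which completes the proof of Corollary 1. ∎

## F Proof of Proposition 1

Under $K=-1$, every model on the segment between $\Theta_\star^{(1)}$ and $\Theta_\star^{(2)}$ has closed loop $\frac12$. Hence $p=\frac83$ and $\gamma=\frac78$. The midpoint $[\frac54\ \frac34]$ has Riccati solution $\frac83$ and optimal gain $-1$. In contrast,

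$$
K_\star^{(1)}=-\frac{\sqrt{17}-1}4>-0.79.
$$

Consider case (b). Choose $\nu\le0.01$ small relative to $r_0$, and then choose $b$ small relative to $\nu^2$. For large $T$, we claim that the following hold throughout on $\mathcal S$:

- both gains are within $\nu$ of $-1$;
- $\widehat\Theta_1$ is within $\nu$ of the segment;
- $\widehat\Theta_2$ keeps its initial value.

While these hold, the closed loops contract by $\gamma$. By (9), all starts are regular and no system aborts. For either system, (10) shows that model 1 has normalized squared residual at most $1+O(\nu^2+\sigma_1^2+b)$. For model 2, it is at least $1+\frac12(r_0-C\nu)^2-O(b)$. Both bounds survive averaging over epochs. Since $\sigma_1\to0$, both systems choose model 1, and model 2 is not updated.

By (11), model 1 moves toward a point within $O(b)$ of the midpoint. It stays within $\nu$ of the segment by convexity, and ends the epoch within $O(b+(1-\eta)^N)$ of the midpoint. As $K(\cdot)$ is continuous there and $(1-\eta)^N\to0$, the next gain is within $\nu$ of $-1$. This proves the claim. In case (a), the gain is $-1$ throughout.

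In both cases $\theta\to\infty$, so the union bound in Appendix C.2 gives $\mathbb P(\mathcal S)\to1$. On $\mathcal S$, every epoch has $V\succeq\frac14I$ and $|K-K_\star^{(1)}|\ge0.2$. Therefore $\sum_t(u_t-K_\star^{(1)}x_t)^2\ge T/100$. By (7) and (12),

$$
\mathbb E\mathcal R_T^{(1)}\ge\mathbb P(\mathcal S)\,\frac T{100}-O(\log T)\ge\frac T{200}
$$

for all large $T$. ∎
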